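# Autoregression as regression on a fixed design, and the exact correction to Mallows' $C_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We condition a nonlinear autoregression of order one on the *unordered set* of its states. Up to a remainder of bounded Euclidean norm, the errors are then dominated in the convex order by independent errors with almost the same variance. Convex risk bounds for a fixed design therefore carry over to autoregression, with no assumption on the class of functions and without stationarity, mixing or recurrence. In particular, Mallows' $C_p$ is efficient for arbitrary linear models. For an autoregression of order $k$, the penalty $K\sigma^2D/n$ gives an oracle inequality for arbitrary models when $K>k$, and it can give an inconsistent estimator when $K<k$.

*Key words and phrases.* Autoregression, model selection, minimal penalty, convex order, regeneration, isotonic regression.

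## 1. Introduction

We observe $X_{1-k},\dots,X_n$ from the model

$$X_i=f(\vec X_i)+\varepsilon_i,\qquad \vec X_i=(X_{i-1},\dots,X_{i-k}),\tag{1.1}$$

with i.i.d. centered errors of variance $\sigma^2$, and we estimate $f$ by least squares. If the errors were independent of the design, one could condition on the design and use the whole theory of fixed design regression. In (1.1) this fails, because the sequence of design points determines the errors.

Baraud, Comte and Viennet (2001) asked how the $C_p$ criterion of Mallows (1973) must be changed in this situation. They proved an oracle inequality for the penalty $K\sigma^2D_m/n$, $K>1$, where $D_m$ is the dimension of the model. They assume that:

- the process is stationary and β-mixing at a fast enough rate;
- the design density is bounded above and below on the estimation set;
- the sup-norm is controlled by the $\mathbb L^2$-norm on the models, whose dimensions are restricted.

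As they point out, an independent design needs almost none of this. We determine what remains true in autoregression when all three conditions are dropped.

When $k=1$, the geometry of least squares depends on the design only through the set $\{X_0,\dots,X_{n-1}\}$. Given this set, the errors are still random, since one does not know which point follows which. Our main result, Theorem 1, says that conditionally on this set the vector of errors can be written as $\xi+r$, where $\mathbb E|r|^2$ is bounded uniformly in $n$ and

$$\mathbb E\,\Phi(\xi)\le \mathbb E\,\Phi\big((1+\delta)\boldsymbol\zeta\big)\quad\text{for every convex }\Phi\ge0 .\tag{1.2}$$

Here $\delta>0$ is arbitrary, and $\boldsymbol\zeta$ has i.i.d. coordinates with variance as close to $\sigma^2$ as we wish. The only condition on $f$ is that it be bounded on the estimation set. The chain may be null recurrent or transient. For Gaussian errors, Theorem 2 removes this last condition at the price of a larger remainder.

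For arbitrary models, this answers the question about $C_p$. In order one no correction is needed, and $C_p$ attains the oracle risk with leading constant $1+\delta$. In order $k$ the critical value of $K$, over all models and admissible error laws, is exactly $k$. Some restriction on the models is thus indispensable in the theorem of Baraud, Comte and Viennet as soon as $k\ge2$, although none is needed when $k=1$.

Efficiency of $C_p$ is classical for a fixed design (Shibata (1981), Li (1987)). For linear autoregressive predictors of a stationary process, see Jirak and Köstenberger (2024). Minimal penalties were introduced by Birgé and Massart (2007). Neumann and Kreiss (1998) and Grama and Neumann (2006) approximate an ergodic autoregression by a regression. Their results are asymptotic and concern local polynomial estimators or smooth classes.

The existing nonasymptotic bounds use sup-norm entropy (Ziemann, Sandberg and Matni (2022)) or hypercontractivity and mixing (Ziemann and Tu (2022)). The closest result for general classes is due to Block, Rakhlin and Shetty (2024). For uniformly bounded classes and designs with bounded conditional densities, they control the empirical risk by a Gaussian complexity, up to logarithmic factors. Their designs need not be Markov. Some structure is necessary, however: for a general predictable design, the squared norm of the projection of the errors on a two-dimensional model can be of order $n$ (Chen, Qian, Rakhlin and Zhivotovskiy (2026)). We know of no earlier comparison for autoregression that covers all classes, loses no logarithm and preserves leading constants.

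Inequality (1.2) is a Markov analogue of Hoeffding's (1963) comparison between sampling without and with replacement. The proof uses the splitting of Athreya and Ney (1978) and Nummelin (1978), and a rearrangement of blocks as in Diaconis and Freedman (1980). It measures the defect in the convex order by a transport cost akin to those of Gozlan, Roberto, Samson and Tetali (2017). Randomizing the order in which a permutation is revealed is an idea from Radhakrishnan (1997).

Section 2 describes the procedure and Section 3 gives the statistical results. The comparison theorems are stated in Sections 4 and 5. The proofs occupy Sections 6 to 9.

## 2. The estimation procedure and the assumptions

The function $f$ is measurable. The initial vector $\vec X_1$ has an arbitrary law and is independent of the errors. The variance $\sigma^2$ is known. We estimate $f$ on a nonempty Borel set $A\subset\mathbb R^k$ and put

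$$\|t\|_n^2=\frac1n\sum_{i=1}^n t^2(\vec X_i)\mathbf 1_A(\vec X_i).$$

Let $\{S_m\}$ be a finite collection of linear spaces of measurable functions vanishing outside $A$. The *rank* of $S_m$ is the dimension of its restriction to the design points. We let $D_m$ be an upper bound on the rank, for instance $\dim S_m$. Let $\hat f_m$ minimize $\gamma_n(t)=n^{-1}\sum_i(X_i-t(\vec X_i))^2$ over $S_m$. We set $\tilde f=\hat f_{\hat m}$, where $\hat m$ minimizes $\gamma_n(\hat f_m)+\mathrm{pen}(m)$.

For $k\ge2$ the models and penalties are deterministic. For $k=1$ they may be measurable functions of the set $\{X_0,\dots,X_{n-1}\}$. This covers splines with knots at empirical quantiles and eigenspaces of a kernel matrix.

$(\mathbf H_\varepsilon)$ The errors have a positive continuous density $h$. For some $p>6$ and every $B>0$,

$$\mathbb E\big[(1+|\varepsilon_1|^p)\Lambda_B^2(\varepsilon_1)\big]<\infty,\qquad \Lambda_B(u)=\sup_{|u'-u|\le B}\frac{h(u)}{h(u')}.$$

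$(\mathbf H_f)$ There is $B>0$ such that, for all $z,z'\in A$, $1\le l\le k$ and $y\in\mathbb R^{k-l}$,

$$|f(y,z_1,\dots,z_l)-f(y,z'_1,\dots,z'_l)|\le B.$$

$(\mathbf H_{\mathcal M})$ The quantities $\bar D_m$ and $\Sigma$ are defined in one of two ways.

- (a) $\bar D_m=D_m$ and $\Sigma=\mathbb E\sum_m(1+D_m)^{-s}$, where $0<s<(p-6)/2$.
- (b) The errors are Gaussian, $\bar D_m=(\sqrt{D_m}+\sqrt{2\omega_m})^2$ and $\Sigma=\mathbb E\sum_me^{-\omega_m}$, for some weights $\omega_m\ge0$.

**Comments.** Assumption $(\mathbf H_\varepsilon)$ holds for Gaussian laws and their finite mixtures, for Laplace and logistic laws, and for Student laws with more than six degrees of freedom. The exponent 6 is that of Baraud, Comte and Viennet. They do not need the condition on $\Lambda_B$, and they also treat exogenous mixing designs and dependent errors, which we do not.

For $k=1$, $(\mathbf H_f)$ says that $f$ is bounded on $A$. For any $k$ it holds with $A=\mathbb R^k$ if $f$ is bounded. It holds for bounded $A$ if $f$ is Lipschitz, or additive with locally bounded components. It does not require stability.

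## 3. Examples

In this section $R$ denotes a constant depending only on $h,p,s,B,k$ and on $K$ or $\delta$. It does not depend on $n$, on the initial law or on the models.

### 3.1. Autoregression of order $k$

**Proposition 1.** *Assume $(\mathbf H_\varepsilon)$, $(\mathbf H_f)$ and $(\mathbf H_{\mathcal M})$. If $\mathrm{pen}(m)=K\sigma^2\bar D_m/n$ with $K>k$, then for every $m$ and every $t\in S_m$,*

$$\mathbb E\|f-\tilde f\|_n^2\le C\,\mathbb E\big[\|f-t\|_n^2+\mathrm{pen}(m)\big]+\frac{R(1+\Sigma)}n,\tag{3.1}$$

*where $C$ depends only on $K/k$. When $k=1$, $m$ and $t$ may depend on the set of design points.*

For a stationary design with law $\mu$ and deterministic $t$, the bias term is $\int_A(f-t)^2d\mu$. In case (b) with $k=1$, the penalty has the same form as that of Birgé and Massart (2001) for a fixed design.

The factor $k$ cannot be improved. Define $v_1=\sigma^2$ and $v_{j+1}=\mathbb E\max(\varepsilon_1^2,v_j)$.

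**Proposition 2.** *Let $f=0$ and $A=\mathbb R^k$, and let $X_{1-k},\dots,X_n$ be i.i.d. with density $h$. Suppose that $0<K<v_k/\sigma^2$. There is $c>0$ such that, for all large $n$, one can find a space $S$ of bounded functions for which the estimator selected between $\{0\}$ and $S$ with the penalty $K\sigma^2\dim(S_m)/n$ satisfies*

$$\mathbb E\|f-\tilde f\|_n^2\ge c .$$

*The supremum of $v_k/\sigma^2$ over the laws satisfying $(\mathbf H_\varepsilon)$ is $k$.*

Here the right-hand side of (3.1) would be $O(1/n)$. For Gaussian errors, $v_k/\sigma^2\approx1.48,\ 1.84,\ 2.12$ for $k=2,3,4$. So Mallows' choice $K=2$ can be inconsistent in order four even when the data are Gaussian white noise. We do not claim that $v_k/\sigma^2$ is the critical constant for each fixed error law.

### 3.2. Efficiency of $C_p$ in order one

**Proposition 3.** *Let $k=1$ and assume $(\mathbf H_\varepsilon)$, $(\mathbf H_f)$ and $(\mathbf H_{\mathcal M})$(a). Let $D_m$ be the rank of $S_m$ and $\mathrm{pen}(m)=2\sigma^2D_m/n$. For every $\delta>0$,*

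$$\mathbb E\|f-\tilde f\|_n^2\le(1+\delta)\,\mathbb E\min_m\Big[\inf_{t\in S_m}\|f-t\|_n^2+\frac{\sigma^2D_m}n\Big]+\frac{R(1+\Sigma)}n .$$

*The same bound holds with $\min_m\mathbb E\|f-\hat f_m\|_n^2$ in place of the expected minimum.*

Hence $C_p$ is asymptotically efficient whenever $\Sigma$ stays bounded and $n$ times the oracle risk tends to infinity. The ranks may be as large as $n$.

### 3.3. Monotone autoregression

The method is not confined to linear models.

**Proposition 4.** *Let $k=1$ and assume $(\mathbf H_\varepsilon)$ and $(\mathbf H_f)$. Let $\hat f$ be the least-squares estimator over all nondecreasing functions on $A$. For every $\delta>0$ and every nondecreasing $t$ taking at most $J\le n$ values,*

$$\mathbb E\|f-\hat f\|_n^2\le\mathbb E\|f-t\|_n^2+(1+\delta)\frac{\sigma^2J}n\ln\frac{en}J+\frac Rn .$$

Apart from $\delta$ and $R/n$, this is the fixed design bound of Bellec (2018). For asymptotic pointwise results with Harris recurrent designs, see Bertail, Durot and Fernández (2024).

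## 4. The main result

Let $(Z_i)_{i\ge0}$ be a homogeneous Markov chain in $\mathbb R^k$, with arbitrary initial law and transition density $P(z,y)$. Let $e:A\times\mathbb R^k\to\mathbb R^d$ be measurable. The states are almost surely distinct. Put

$$\mathcal X=\{Z_0,\dots,Z_{n-1}\}\cap A,\qquad V=|\mathcal X|.$$

For $x=Z_i$ with $i<n$, write $s(x)=Z_{i+1}$. The vector of errors is

$$\boldsymbol\varepsilon=(\varepsilon_x)_{x\in\mathcal X},\qquad \varepsilon_x=e(x,s(x)).$$

It is indexed by the states, listed for instance in lexicographic order, and not by time. Let $\mathcal Z$ be the σ-field generated by $Z_0$, $Z_n$ and the unordered set $\{Z_0,\dots,Z_n\}$.

We write $|\cdot|$ for Euclidean norms, without normalization. We write $U\preceq U'$, for random vectors or their laws, if $\mathbb E\phi(U)\le\mathbb E\phi(U')$ for all convex $\phi$. Under $\mathbb E_z$ the chain starts at $z$, and $e$ and $\rho$ are evaluated at $(z,Z_1)$.

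$(\mathbf H_Z)$ There are a probability density $\nu$ and $\kappa\in(0,1)$ such that $P(z,y)=\rho(z,y)\nu(y)$ with $\rho(z,y)\ge\kappa$, for all $z\in A$ and all $y$.

$(\mathbf H_\zeta)$ There is a centered, square integrable random vector $\zeta$ in $\mathbb R^d$ such that

$$\Psi(u)=\Big[\inf_{|w|=1}\mathbb P\big(\langle w,\zeta\rangle\ge|u|\big)\Big]^{-1}$$

is finite for all $u$. For some $\gamma\in(0,1]$, some $\Gamma$ and all $z\in A$, the law $\mu_z$ of $e$ under $\mathbb E_z$ satisfies $\mu_z\preceq\zeta$, and

$$\mathbb E_z\big[(1+|e|^2)(\rho\,\Psi(e))^{1+\gamma}\big]\le\Gamma.\tag{4.1}$$

Given $\mathcal Z$, let $\boldsymbol\zeta=(\zeta_x)_{x\in\mathcal X}$ consist of independent copies of $\zeta$.

**Theorem 1.** *Assume $(\mathbf H_Z)$ and $(\mathbf H_\zeta)$, and let $\delta\in(0,1)$. There is a constant $R$, depending only on $\delta,d,\kappa,\gamma,\Gamma$ and the law of $\zeta$, such that the following holds for every $n$.*

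*(i) One has $\boldsymbol\varepsilon=\xi+r$, where $\mathbb E|r|^2\le R$ and*

$$\mathbb E[\Phi(\xi)\mid\mathcal Z]\le\mathbb E\big[\Phi((1+\delta)\boldsymbol\zeta)\mid\mathcal Z\big]\tag{4.2}$$

*for every $\mathcal Z$-measurable convex function $\Phi:(\mathbb R^d)^{\mathcal X}\to[0,\infty)$.*

*(ii) If $d=1$ and each $\mu_z$ has variance $\sigma^2$, then every $\mathcal Z$-measurable orthogonal projector $\Pi$ of $\mathbb R^{\mathcal X}$ satisfies*

$$\mathbb E|\Pi\boldsymbol\varepsilon|^2\ge(\sigma^2-\delta)\,\mathbb E[\operatorname{rank}\Pi]-R.$$

**Comments.**

1. Outside $A$, only the existence of a transition density is assumed.

2. The same remainder serves for all $\Phi$. For example, for any countable class $S$ of functions that contains $0$,
$$\mathbb E\sup_{t\in S}\big[2\langle\boldsymbol\varepsilon,t\rangle-|t|^2\big]\le\mathbb E\sup_{t\in S}\big[2(1+\delta)\langle\boldsymbol\zeta,t\rangle-(1-\delta)|t|^2\big]+R/\delta,$$
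where $t$ is identified with $(t(x))_{x\in\mathcal X}$.

3. The remainder cannot be omitted. For $k=1$, $f=0$ and $A=\mathbb R$, the sum of the errors is $\mathcal Z$-measurable, whereas (4.2) forces $\mathbb E[\xi\mid\mathcal Z]=0$.

4. For $k\ge2$ the chain $(\vec X_i)$ has no transition density, and the overlaps between its states reveal their order. We apply the theorem to each residue class of times modulo $k$. This is the origin of the factor $k$.

## 5. Generalization of Theorem 1

With Gaussian errors one can treat every function $f$ on the whole space.

**Theorem 2.** *Let $Z_i=f(Z_{i-1})+\varepsilon_i$ in $\mathbb R^d$, where $f$ is measurable and the errors are i.i.d. standard Gaussian and independent of $Z_0$. Take $A=\mathbb R^d$, $e(z,y)=y-f(z)$ and $\zeta$ standard Gaussian. Let $\mathcal N_n$ be the number of cubes $q+[0,1)^d$, $q\in\mathbb Z^d$, that meet $\{f(Z_0),\dots,f(Z_{n-1})\}$. For $n\ge2$, both conclusions of Theorem 1 hold with*

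$$R=C(d,\delta)\,\ln^2(n)\,\mathbb E[\mathcal N_n].$$

**Comments.**

- For $k=1$ and Gaussian errors, Propositions 1, 3 and 4 therefore hold without $(\mathbf H_f)$, with a remainder of this order.
- If $Z_0=0$ and $|f(z)|\le a|z|+b$ with $a<1$, then $\mathbb E\mathcal N_n=O(\ln^{d/2}n)$.
- No bound of order $o(n)$ holds for all $f$. If $d=1$, $f(z)=z+M$ and $M\to\infty$, the set of states reveals their order, and $\liminf\mathbb E|r|^2\ge n$.

## 6. Proofs of the propositions of Section 3

We identify a function with the vector of its values at the design points in $A$, so that $|t|^2=n\|t\|_n^2$. For $1\le j\le k$, let $\boldsymbol\varepsilon^{(j)}$ collect the errors $\varepsilon_i$ with $i\le n$, $\vec X_i\in A$ and $i\equiv j$ modulo $k$. This is the vector of Section 4 for the chain $Z_l=\vec X_{j+lk}$, run for the appropriate number of steps. Here $e(z,y)$ is the last coordinate of $y$ minus $f(z)$.

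**Lemma 1.** *Under $(\mathbf H_\varepsilon)$ and $(\mathbf H_f)$, Theorem 1 applies to this chain with $\mathbb E\zeta^2$ arbitrarily close to $\sigma^2$. Assume also $(\mathbf H_{\mathcal M})$. If the $\Pi_m$ are $\mathcal Z$-measurable projectors of rank at most $D_m+1$, then for every $\delta>0$,*

$$\mathbb E\max_m\big(|\Pi_m\boldsymbol\varepsilon^{(j)}|^2-(1+\delta)\sigma^2\bar D_m\big)_+\le R(1+\Sigma).\tag{6.1}$$

*In case (a), for $\mathcal Z$-measurable vectors $u_m$ with $|u_m|\le1$, one also has*

$$\mathbb E\max_m\big(\langle u_m,\boldsymbol\varepsilon^{(j)}\rangle^2-\delta D_m\big)_+\le R(1+\Sigma).\tag{6.2}$$

**Proof.** Write the next state as $y=(y_k,\dots,y_1)$ and put $f_i(z,y)=f(y_{i-1},\dots,y_1,z_1,\dots,z_{k-i+1})$. Then $P(z,y)=\prod_{i\le k}h(y_i-f_i(z,y))$. Fix $z^0\in A$ and set

$$\underline h(u)=\inf_{|u'-u|\le B}h(u'),\qquad\kappa=\Big(\int\underline h\Big)^k,\qquad\nu(y)=\kappa^{-1}\prod_{i\le k}\underline h\big(y_i-f_i(z^0,y)\big).$$

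Integrating successively in $y_k,\dots,y_1$ shows that $\nu$ is a density. By $(\mathbf H_f)$,

$$\kappa\le\rho(z,y)\le\prod_{i\le k}\Lambda_{2B}\big(y_i-f_i(z,y)\big).$$

Under $\mathbb E_z$, the arguments of $\Lambda_{2B}$ are $k$ independent errors.

Let $\eta>0$ be small. In case (b), take $\zeta=(1+\eta)\varepsilon_1$ and $\gamma=\eta$. Then (4.1) holds because

$$\Lambda_{2B}(u)\le Ce^{C|u|},\qquad \Psi(u)\le C(1+|u|)\exp\frac{u^2}{2(1+\eta)^2\sigma^2}.$$

In case (a), put $q=2s+4$ and choose $q'\in(q,p-2)$. Take $\zeta=\varepsilon_1+\eta W$, where $W$ is independent of $\varepsilon_1$, symmetric, and satisfies $\mathbb P(|W|>x)=(1+x)^{-q'}$. Then $\varepsilon_1\preceq\zeta$, $\mathbb E|\zeta|^q<\infty$ and $\Psi(u)\le C(1+|u|)^{q'}$. So (4.1) holds as soon as $2+q'(1+\gamma)\le p$.

Let $\sigma'^2=\mathbb E\zeta^2$. For a fixed projector $\Pi$ of rank at most $D$ and all $x>0$,

$$\mathbb P\big(|\Pi\boldsymbol\zeta|\ge\sigma'(\sqrt D+\sqrt x)\big)\le\begin{cases}CDx^{-q/2}&\text{in case (a)},\\ e^{-x/2}&\text{in case (b)}.\end{cases}$$

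The first bound is Corollary 5.1 of Baraud (2000), with $C$ depending only on $q$ and $\mathbb E|\zeta/\sigma'|^q$. The second is Gaussian concentration. Integrating in $x$ gives

$$\mathbb E\Big[\big(|\Pi_m\boldsymbol\zeta|^2-(1+\eta)\sigma'^2\bar D_m-C\big)_+\Bigm|\mathcal Z\Big]\le C(1+D_m)^{-s}\quad\text{or}\quad Ce^{-\omega_m},$$

according to the case. In case (a), the choice $D=1$ gives the same bound for $(\langle u_m,\boldsymbol\zeta\rangle^2-\eta D_m-C)_+$.

These positive parts are convex in $\boldsymbol\zeta$. Theorem 1, applied with $\eta$ in place of $\delta$, therefore allows us to replace $\boldsymbol\zeta$ by $\xi/(1+\eta)$. Sum over $m$, and use

$$|\Pi\boldsymbol\varepsilon^{(j)}|^2\le(1+\eta)|\Pi\xi|^2+(1+1/\eta)|r|^2,$$

which holds for all projectors at once. For small $\eta$ this yields (6.1) and (6.2). □

### 6.1. Proof of Proposition 1

Fix $m$ and $t\in S_m$. Let $\chi_{m'}$ be the norm of the projection of the errors on $S_{m'}+\mathbb Rt$. This space is contained in the orthogonal sum of its restrictions to the $k$ residue classes. Put $\theta=\sqrt{k/K}<1$, so that $\theta K>k$. Adding the $k$ inequalities (6.1), we get

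$$\mathbb EG\le R(1+\Sigma),\qquad G=\max_{m'}\big(\chi_{m'}^2-\theta n\,\mathrm{pen}(m')\big)_+ .$$

By the definition of $\tilde f$,

$$\begin{aligned}|f-\tilde f|^2&\le|f-t|^2+2\chi_{\hat m}|\tilde f-t|+n\,\mathrm{pen}(m)-n\,\mathrm{pen}(\hat m)\\&\le|f-t|^2+\theta|\tilde f-t|^2+n\,\mathrm{pen}(m)+G/\theta .\end{aligned}$$

Since $|\tilde f-t|^2\le\theta^{-1/2}|f-\tilde f|^2+(1-\theta^{1/2})^{-1}|f-t|^2$, inequality (3.1) follows. □

### 6.2. Proof of Proposition 2

For a sequence $u_1,u_2,\dots$, let $T(u)$ be the first $l<k$ with $u_l^2\ge v_{k-l}$, and let $T(u)=k$ if there is none. The event $\{T\ge l\}$ depends only on $u_1,\dots,u_{l-1}$. By backward induction, $\mathbb E\varepsilon_{T(\varepsilon)}^2=v_k$.

Fix a bounded interval $I$ of small probability $\eta$. Cut it into $D=\lfloor\eta^2n\rfloor$ intervals $I_j$ of equal probability. For $M>1$, let $S$ be spanned by the functions

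$$t_j(x)=\sum_{l=1}^kM^le^{Mx_l}\,\mathbf 1\{x_l\in I_j\}\,\mathbf 1\{T(x_{l-1},\dots,x_1)\ge l\},\qquad 1\le j\le D.$$

Let $i_j$ be the time of the largest value among $X_{1-k},\dots,X_{n-1}$ that lies in $I_j$. Call $j$ *clean* if $i_j$ exists, $0\le i_j<n-k$, and none of $X_{i_j+1},\dots,X_{i_j+k}$ lies in $I$. When it exists, $i_j$ is uniformly distributed. Given $i_j$ and $X_{i_j}$, the other values are independent, and each lies in $I$ with probability at most $\eta$. Hence

$$\mathbb P(j\text{ is clean})\ge(1-e^{-1/\eta})\,\frac{n-k}{n+k-1}\,(1-\eta)^k .$$

For clean $j$, put $i_j'=i_j+T(X_{i_j+1},X_{i_j+2},\dots)$. These indices are distinct. As $M\to\infty$, the vector $(t_j(\vec X_i))_{i\le n}$, once normalized, tends to the $i_j'$-th coordinate vector. So the squared norm $\chi^2$ of the projection of the errors on $S$ satisfies

$$\liminf_{M\to\infty}\chi^2\ge\sum_{j\text{ clean}}X_{i_j'}^2 .$$

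Condition on the times and values of all visits to $I$. Each term of the sum then has mean $\mathbb E[\varepsilon_{T(\varepsilon)}^2\mid\varepsilon_1,\dots,\varepsilon_k\notin I]$, which tends to $v_k$ as $\eta\to0$.

Choose $K<K'<v_k/\sigma^2$, and then $\eta$ small. By Fatou's lemma, for every large $n$ there is $M$ with $\mathbb E\chi^2\ge K'\sigma^2D$. The model $S$ is selected whenever $\chi^2>K\sigma^2D$, so $n\|\tilde f\|_n^2\ge\chi^2-K\sigma^2D$. The risk is thus at least $(K'-K)\sigma^2D/n$.

Finally, $v_{j+1}-v_j=\mathbb E(\varepsilon_1^2-v_j)_+\le\sigma^2$, so $v_k\le k\sigma^2$. For the law $(1-a)N(0,a)+aN(0,1/a)$ this increment is at least $1-av_j$, and $\sigma^2\to1$ as $a\to0$. Hence $v_k/\sigma^2\to k$. □

### 6.3. Proof of Proposition 3

We may assume $\delta<1$. Let $\Pi_m$ be the projector on $S_m$. Put $\chi_m=|\Pi_m\boldsymbol\varepsilon|$ and $b_m=|f-\Pi_mf|$, and write $f-\Pi_mf=b_mu_m$ with $|u_m|\le1$. Then $|f-\hat f_m|^2=b_m^2+\chi_m^2$, and $\hat m$ minimizes

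$$c_m=b_m^2+2b_m\langle u_m,\boldsymbol\varepsilon\rangle-\chi_m^2+2\sigma^2D_m .$$

For every $m$,

$$(1-\delta)(b_m^2+\chi_m^2)-c_m\le\delta^{-1}\langle u_m,\boldsymbol\varepsilon\rangle^2+(2-\delta)\chi_m^2-2\sigma^2D_m .$$

By (6.1) and (6.2), used with a smaller value of $\delta$, the maximum over $m$ of the right-hand side has expectation at most $R(1+\Sigma)$.

Let $m^*$ minimize $b_m^2+\sigma^2D_m$. It is $\mathcal Z$-measurable, so (6.2) and Theorem 1(ii) give

$$\mathbb Ec_{\hat m}\le\mathbb Ec_{m^*}\le(1+\delta)\,\mathbb E[b_{m^*}^2+\sigma^2D_{m^*}]+R(1+\Sigma).$$

The first assertion follows after renaming $\delta$. The second follows from the first, since Theorem 1(ii) also gives $\mathbb E|f-\hat f_m|^2\ge(1-\delta)\mathbb E[b_m^2+\sigma^2D_m]-R$. □

### 6.4. Proof of Proposition 4

We follow Bellec (2018). Let $\Pi$ be the projection on the cone of vectors that are nondecreasing on each level set of $t$. This cone is $\mathcal Z$-measurable and contains $\hat f-t$. Since $\hat f$ is the projection of the data on a convex set containing $t$,

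$$|f-\hat f|^2-|f-t|^2\le2\langle\boldsymbol\varepsilon,\hat f-t\rangle-|\hat f-t|^2\le|\Pi\boldsymbol\varepsilon|^2\le(|\Pi\xi|+|r|)^2 .$$

The map $u\mapsto|\Pi u|^2$ is convex. The isotonic projection of $l$ i.i.d. centered variables of variance one has mean squared norm $1+\frac12+\dots+\frac1l$ (Soloff, Guntuboyina and Pitman (2019)). Adding over the level sets and using the concavity of the logarithm, we get

$$\mathbb E[|\Pi\boldsymbol\zeta|^2\mid\mathcal Z]\le\mathbb E[\zeta^2]\,J\ln(en/J).$$

Lemma 1 and (4.2) complete the proof. □

## 7. Proof of Theorem 1

From now on, $C$ depends only on the quantities listed in Theorem 1. On $\{V=0\}$ there is nothing to prove. Chebyshev's inequality gives $1+|u|^2\le C\Psi(u)$. Together with (4.1) and $\rho\ge\kappa$, this gives, for $z\in A$ and $\tau\ge1$,

$$\mathbb E_z\big[\Psi^{1+\gamma}(e)+|e|^4+\rho|e|^2+\rho^{1+\gamma}|e|^{2+\gamma}\big]\le C,\tag{7.1}$$

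$$\mathbb E_z\big[\Psi(e)\mathbf 1_{\rho\Psi(e)>\tau}\big]\le C\tau^{-\gamma},\qquad\mathbb E_z\big[(1+|e|^2)\mathbf 1_{\rho\Psi(e)>\tau}\big]\le\Gamma\tau^{-1-\gamma}.\tag{7.2}$$

We generate the chain by splitting. Each visit to $A$ is *marked*, independently, with probability $\kappa$. The next state has density $\nu$ after a marked visit, and density $(P(z,\cdot)-\kappa\nu)/(1-\kappa)$ after an unmarked visit to $z$.

Put $s(Z_n)=Z_0$. Then $s$ is a cyclic permutation of the set of states. Given $\mathcal Z$, the probability of such a cycle with given marks is proportional to a product over the states $x\ne Z_n$. The factor of $x$ is $\kappa\nu(s(x))$ if $x$ is marked. It is $P(x,s(x))$ if $x\notin A$, or if we sum over the mark of $x$.

Choose $x_1$ uniformly in $\mathcal X$, using independent randomness. Let $x_1,\dots,x_V$ be the points of $\mathcal X$ in their order along the cycle. We reveal the first

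$$L=\lceil V/(1+\delta)\rceil$$

errors one by one. Let $\mathcal G_a$ be generated by $\mathcal Z$ and the path from $x_1$ to $x_a$. Let $Q_a$ be the law of $\varepsilon_{x_a}$ given $\mathcal G_a$.

Let $\mathcal R_a$ be the set of marked points among $x_{a+1},\dots,x_V$. Let $\mathcal H_a$ be generated by $\mathcal G_a$, the set $\mathcal R_a$, and the values of $s$ outside $\mathcal R_a\cup\{x_a\}$. Let $\mathcal Y_a$ consist of $s(x_a)$ and of the successors of all the points of $\mathcal R_a$ except the last one. Put $J_a=|\mathcal Y_a|=\max(1,|\mathcal R_a|)$.

**Claim 1.** *The set $\mathcal Y_a$ is $\mathcal H_a$-measurable, and for $y\in\mathcal Y_a$,*

$$\mathbb P(s(x_a)=y\mid\mathcal H_a)=\frac{\rho(x_a,y)}{\sum_{y'\in\mathcal Y_a}\rho(x_a,y')}.$$

**Proof.** The case $\mathcal R_a=\emptyset$ is trivial. Otherwise, remove the edges that leave $\mathcal R_a\cup\{x_a\}$. The cycle falls into $J_a+1$ arcs, which are known given $\mathcal H_a$. One arc ends at $x_a$ and contains the path already revealed. The first points of the other arcs form $\mathcal Y_a$.

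The cycles compatible with $\mathcal H_a$ correspond to the $J_a!$ orders of these other arcs. The edge from $Z_n$ to $Z_0$ is never removed, because $Z_n\notin\mathcal X$. In each compatible cycle, every arc is entered from a marked point, except the arc that follows $x_a$. If this arc starts at $y$, the weight of the cycle is a constant times $P(x_a,y)/\nu(y)=\rho(x_a,y)$. Each $y$ corresponds to $(J_a-1)!$ orders. □

Thus the next error is drawn from an importance-weighted empirical measure. We now show how to compare such a measure with $\zeta$. Put $v=\inf_{z\in A}\mathbb E_z|e|^2$ and

$$\mathcal K=\Big\{Q:\ Q\preceq(1+\delta)\zeta,\ \int|u|^2dQ\ge v-\delta\Big\},\qquad\mathcal T(Q)=\inf_{Q'\in\mathcal K}W_2^2(Q,Q'),$$

where $W_2$ is the quadratic Wasserstein distance. The set $\mathcal K$ is convex, consists of centered laws, and contains every $\mu_z$. Since $W_2^2$ is jointly convex, $\mathcal T$ is convex.

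**Claim 2.** *There are $\alpha\in(0,1/2)$ and a finite family $\mathcal F$ of functions bounded in absolute value by $C\Psi$, containing $1$, the coordinates and $|u|^2$, with the following property. Suppose that a finitely supported positive measure $\bar Q$ satisfies, for some $z\in A$,*

$$|\bar Qg-\mu_zg|\le\alpha\quad\text{for all }g\in\mathcal F.\tag{7.3}$$

*Then $\bar Q$, once normalized and centered, belongs to $\mathcal K$.*

**Proof.** Let $\mathcal C$ be the set of convex functions $\phi\ge0$ with $\phi(0)=0$ and $\mathbb E\phi(\zeta)\le1$. A convex function is at least $\phi(u)$ on some closed half-space whose boundary contains $u$. This half-space has probability at least $1/\Psi(u)$ under the law of $\zeta$. Hence $\phi\le\Psi$ for all $\phi\in\mathcal C$. In particular, $\mathcal C$ is bounded and equi-Lipschitz on every ball.

By (7.1) there is $T$ such that $\mu_z(\Psi\mathbf 1_{|u|>T})\le\delta/16$ for all $z\in A$. By the Arzelà–Ascoli theorem there are finitely many $\phi_j\in\mathcal C$ such that each $\phi\in\mathcal C$ lies below one of the functions

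$$g_j=\phi_j+\delta/16+\Psi\mathbf 1_{|u|>T}.$$

These satisfy $\mu_zg_j\le1+\delta/8$. Let $\mathcal F$ consist of the $g_j$ and of the functions named in the claim.

Let $Q$ be the normalization of $\bar Q$ and $b$ its mean. Let $\Psi_1\ge1$ be the value of $\Psi$ on the unit sphere. If $\alpha$ is small enough, (7.3) implies

$$\sup_{\phi\in\mathcal C}Q\phi\le1+\frac\delta2,\qquad|b|\le\frac\delta{2\Psi_1},\qquad\int|u-b|^2dQ\ge v-\delta .$$

For $\phi\in\mathcal C$, convexity gives $\phi(-b/\delta)\le\Psi_1|b|/\delta\le1/2$, and then

$$\int\phi\Big(\frac{u-b}{1+\delta}\Big)dQ(u)\le\frac{Q\phi+\delta\,\phi(-b/\delta)}{1+\delta}\le1 .$$

Any nonaffine convex $\phi$ with $\mathbb E\phi(\zeta)<\infty$ becomes an element of $\mathcal C$ with $\mathbb E\phi(\zeta)=1$ after subtracting a supporting affine function at $0$ and rescaling. Both laws being centered, the convex ordering follows. □

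For an $\mathcal H_a$-measurable threshold $\tau$, define

$$\bar\rho=\rho\,\mathbf 1_{\rho\Psi(e)\le\tau},\qquad\bar Q_a=\frac1{J_a}\sum_{y\in\mathcal Y_a}\bar\rho(x_a,y)\,\delta_{e(x_a,y)},\qquad b_a=\int u\,d\bar Q_a(u),$$

where $\delta_u$ is the point mass at $u$. Call step $a$ *balanced* if $\bar Q_a$ satisfies (7.3) with $z=x_a$. Call it *truncated* if $\bar\rho(x_a,s(x_a))=0$. Put

$$\Delta_a=\min(1,|b_a|^2)+(1+|\varepsilon_{x_a}|^2)\,\mathbf 1\{a\text{ is unbalanced or truncated}\}.$$

**Claim 3.** *We have $\mathbb E\sum_{a\le L}\mathcal T(Q_a)\le C\,\mathbb E\sum_{a\le L}\Delta_a$.*

**Proof.** Let $\hat Q_a$ be the law of $\varepsilon_{x_a}$ given $\mathcal H_a$. By the convexity of $\mathcal T$, it is enough to prove $\mathcal T(\hat Q_a)\le C\,\mathbb E[\Delta_a\mid\mathcal H_a]$. Whether step $a$ is balanced is $\mathcal H_a$-measurable.

If it is not balanced, use $\mathcal T(\hat Q_a)\le W_2^2(\hat Q_a,\mu_{x_a})\le C\int(1+|u|^2)d\hat Q_a$.

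If it is balanced, let $Q$ be the normalization of $\bar Q_a$. Its second moment is at most $C$. By Claim 1, $Q$ is the law of $\varepsilon_{x_a}$ given $\mathcal H_a$ and given that the step is not truncated. Keep $\varepsilon_{x_a}$ when the step is not truncated, and redraw it from $Q$ otherwise. This coupling gives

$$W_2^2(\hat Q_a,Q)\le C\,\mathbb E\big[(1+|\varepsilon_{x_a}|^2)\mathbf 1\{a\text{ is truncated}\}\mid\mathcal H_a\big].$$

By Claim 2, a translation of length at most $2|b_a|\le1$ brings $Q$ into $\mathcal K$. □

The next bound is proved in Section 8.

**Proposition 5.** *Let $\theta=(1+\gamma/2)^{-1}$. Take $\tau=N^\theta$, where $N$ is the power of two with $N/2<V\le N$. Then $\mathbb E\sum_{a\le L}\Delta_a\le C$.*

**End of the proof of (i).** Choose $Q_a'\in\mathcal K$ with $W_2^2(Q_a,Q_a')\le\mathcal T(Q_a)+2^{-a}$, and an optimal coupling of the two laws. These choices can be made $\mathcal G_a$-measurably, by the separability of $\mathcal K$ and Corollary 5.22 of Villani (2009). Realize each coupling with a fresh uniform variable. Let $\mathcal G_a^+$ be $\mathcal G_a$ enlarged by the uniform variables of the earlier steps.

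We obtain variables $\eta_1,\dots,\eta_L$ such that $\eta_1,\dots,\eta_{a-1}$ are $\mathcal G_a^+$-measurable and $\eta_a$ has law $Q_a'$ given $\mathcal G_a^+$. By Claim 3 and Proposition 5,

$$\mathbb E\sum_{a\le L}|\varepsilon_{x_a}-\eta_a|^2\le C.\tag{7.4}$$

For $l\le L$, let $\eta^{[l]}$ be the vector with entry $\eta_a$ at $x_a$ for $a\le l$, and $0$ elsewhere. Define $\boldsymbol\varepsilon^{[l]}$ in the same way. Take $\boldsymbol\zeta$ independent of everything else given $\mathcal Z$. Let $G^a$ be the vector with entries $\eta_1,\dots,\eta_a$ at $x_1,\dots,x_a$, and $(1+\delta)\zeta_x$ at every other $x$.

Given $\mathcal G_a^+$ and $(\zeta_x)_{x\ne x_a}$, the vectors $G^a$ and $G^{a-1}$ are fixed and equal except at $x_a$. There, their laws are ordered by $Q_a'\preceq(1+\delta)\zeta$. Hence, conditionally on $\mathcal Z$,

$$\eta^{[L]}\preceq G^L\preceq\dots\preceq G^0=(1+\delta)\boldsymbol\zeta,$$

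the first relation being Jensen's inequality.

Given the trajectory, each point of $\mathcal X$ is among $x_1,\dots,x_L$ with probability $L/V$. Therefore $\boldsymbol\varepsilon=(V/L)\,\mathbb E[\boldsymbol\varepsilon^{[L]}\mid Z_0,\dots,Z_n]$. Set

$$\xi=\frac VL\,\mathbb E[\eta^{[L]}\mid Z_0,\dots,Z_n].$$

The factor $V/L$ is $\mathcal Z$-measurable and at most $1+\delta$. Jensen's inequality and (7.4) give $\mathbb E|\boldsymbol\varepsilon-\xi|^2\le C$, and $\xi\preceq(1+\delta)^2\boldsymbol\zeta$ conditionally on $\mathcal Z$. Renaming $\delta$ proves (i).

**Proof of (ii).** Let $D$ be the rank of $\Pi$. The $\eta_a$ are martingale differences whose conditional variances lie between $\sigma^2-\delta$ and $4\mathbb E\zeta^2$. Each $x_a$ is uniform on $\mathcal X$ given $\mathcal Z$, so $\mathbb E[\Pi_{x_ax_a}\mid\mathcal Z]=D/V$. For any $\mathcal Z$-measurable $l\le L$, it follows that

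$$(\sigma^2-\delta)\,\mathbb E\frac{lD}V\le\mathbb E|\Pi\eta^{[l]}|^2\le4\,\mathbb E[\zeta^2]\,\mathbb E\frac{lD}V .$$

Given the trajectory, $\boldsymbol\varepsilon-\boldsymbol\varepsilon^{[L]}$ has the same law as $\boldsymbol\varepsilon^{[V-L]}$. Moreover $V-L\le\min(L,\delta V)$. By (7.4) and the triangle inequality,

$$\big(\mathbb E|\Pi\boldsymbol\varepsilon|^2\big)^{1/2}\ge\left(\sqrt{\frac{(\sigma^2-\delta)_+}{1+\delta}}-2\sqrt{\delta\,\mathbb E\zeta^2}\right)(\mathbb ED)^{1/2}-C .$$

Squaring and renaming $\delta$ proves (ii). □

## 8. Proof of Proposition 5

**Step 1. An infinite sequence of visits.** Continue the chain beyond time $n$. Whenever it has stayed outside $A$ for $n+1$ consecutive times, send it to a fixed point of $A$. This does not change $Z_0,\dots,Z_n$.

Let $z_1,z_2,\dots$ be the successive visits to $A$, so that $\mathcal X=\{z_1,\dots,z_V\}$. Let $y_t$ be the state following $z_t$, and put $e_t=e(z_t,y_t)$. Let $U_b$ be the state following the $b$-th marked visit.

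Block $0$ runs from $Z_0$ to the first marked visit. Block $b\ge1$ runs from $U_b$ to the next marked visit. The blocks are independent, and those with $b\ge1$ are identically distributed. Let $\mathcal B$ be the σ-field of block $0$.

The index $j(t)$ of the block containing $z_t$ is a function of the marks, and the blocks remain independent given the marks. Consequently:

$$\text{given the marks, }\mathcal B\text{ and }z_t,\text{ the }U_b\text{ with }b\ne j(t)\text{ are i.i.d. with density }\nu.\tag{8.1}$$

Suppose that $x_a=z_t$. The points $x_{a+1},\dots,x_V$ correspond to a cyclic interval of $\{1,\dots,V\}$ that starts just after $t$. Hence $\mathcal Y_a=\{y_t\}\cup\{U_b:b\in I_a\}$, where $I_a$ is a union of at most two intervals of $\{1,\dots,V\}$. Furthermore $j(t)\notin I_a$. Indeed, if the $j(t)$-th marked visit belongs to $\mathcal R_a$, it is the last point of $\mathcal R_a$.

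**Step 2. A likely event on which all steps are balanced.** Fix a power of two $N$, and let $\tau=N^\theta$. If $U$ has density $\nu$, then $\mathbb E[\rho(z,U)g(e(z,U))]=\mu_zg$. By (7.1) and (7.2), for $z\in A$ and $g\in\mathcal F$, the variable $W=\bar\rho(z,U)g(e(z,U))$ satisfies

$$|W|\le C\tau,\qquad\mathbb EW^2\le C\tau,\qquad|\mathbb EW-\mu_zg|\le C\tau^{-\gamma}.\tag{8.2}$$

Define

$$S_t(g,l)=\sum_{b\le l,\ b\ne j(t)}\big[\bar\rho(z_t,U_b)\,g(e(z_t,U_b))-\mu_{z_t}g\big].$$

Put $c=\kappa\delta/20$. Let $\Omega_N$ be the event on which both of the following hold:

- every interval of $\{1,\dots,N\}$ of length at least $\delta N/10$ contains at least $cN+1$ marked visits;
- $|S_t(g,l)|\le c\alpha N/8$ for all $t,l\le N$ and all $g\in\mathcal F$.

For $N$ below a large constant $N_0$, put $\Omega_N=\emptyset$ instead. By (8.1), (8.2) and Bernstein's inequality,

$$\mathbb P(\Omega_N^c)\le CN^2\exp(-N^{1-\theta}/C).$$

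Work on $\Omega_N\cap\{N/2<V\le N\}$. For $a\le L$ we have $V-a\ge\delta N/4-1$, and hence $|I_a|\ge cN$. A sum over $I_a$ is a signed sum of at most four terms $S_t(g,l)$. Therefore

$$J_a|\bar Q_ag-\mu_{z_t}g|\le c\alpha N/2+C\tau\le\alpha J_a,$$

if $N_0$ is large enough. So every step $a\le L$ is balanced. Since $\mu_{z_t}$ is centered, we also have

$$|b_a|\le\frac CN\big(S_t^*+\bar\rho(z_t,y_t)|e_t|\big),\qquad S_t^*=\max_{l\le N}|S_t(\mathrm{id},l)|.$$

Finally, the number $H$ of marked points in $\mathcal X$ satisfies $cN<H\le N$.

**Step 3. Reduction to the law of $H$.** Put $Y_N=N^{-2}\sum_{t\le N}(S_t^*)^2$. Off $\Omega_N$, we bound $\sum_a\Delta_a$ by $\sum_{t\le N}(2+|e_t|^2)$ and use the Cauchy–Schwarz inequality. On $\Omega_N$, we use Step 2. With (7.1), (7.2) and $\bar\rho^2\le\tau\rho$, this gives

$$\begin{aligned}\mathbb E\Big[\mathbf 1_{N/2<V\le N}\sum_{a\le L}\Delta_a\Big]\le{}&CN\,\mathbb P(\Omega_N^c)^{1/2}+\Gamma N^{1-\theta(1+\gamma)}+CN^{\theta-1}\\&+C\,\mathbb E\big[Y_N\mathbf 1_{cN<H\le N}\big].\end{aligned}$$

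Since $\theta<1<\theta(1+\gamma)$, the first three terms are summable over the powers of two.

Under the conditioning of (8.1), the terms of $S_t(\mathrm{id},\cdot)$ are i.i.d. By (7.2) their mean has norm at most $\Gamma/N$. By (7.1) their moment of order $2+\gamma$ is at most $C$. The inequalities of Doob and Rosenthal give $\mathbb E[(S_t^*)^{2+\gamma}\mid\mathcal B]\le CN^{1+\gamma/2}$. Thus $\mathbb E[Y_N^{1/\theta}\mid\mathcal B]\le C$. By Hölder's inequality, it remains to show that

$$\sum_N\mathbb P(cN<H\le N\mid\mathcal B)^{1-\theta}\le C,\tag{8.3}$$

where the sum runs over the powers of two.

**Step 4. Proof of (8.3).** Let $\ell_b\ge1$ be the length of block $b$, and put

$$F(l)=\mathbb P(H>l\mid\mathcal B)=\mathbb P(\ell_1+\dots+\ell_l\le n-\ell_0\mid\mathcal B).$$

Then $F$ is nonincreasing, $F(n)=0$ and $F(l+l')\le F(l)F(l')$. Let $N^*$ be the smallest power of two with $F(N^*)\le1/2$.

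If $N<N^*$, then $F(N)^{N^*/(2N)}\ge F(N^*/2)>1/2$. The probability in (8.3) is then at most $1-F(N)\le-\ln F(N)\le2N/N^*$.

If $N\ge N^*$, this probability is at most $F(\lfloor cN\rfloor)\le2^{-\lfloor cN/N^*\rfloor}$.

These two bounds prove (8.3), whatever the law of the block lengths. This is why no recurrence assumption is needed. □

## 9. Proof of Theorem 2

Call *cells* the sets $f^{-1}(q+[0,1)^d)$. Replace $\zeta$ by $(1+\delta)\zeta$; we rename $\delta$ at the end. As in Lemma 1, each cell satisfies $(\mathbf H_Z)$ and $(\mathbf H_\zeta)$ with its own density $\nu_q$. By translation invariance, the constants are the same for all cells. We also have $\rho\le\Lambda(e)$ with $\Lambda(u)=Ce^{C|u|}$, and

$$\mathbb E[(\Lambda\Psi)(\varepsilon_1)]\le C,\qquad\Lambda(u)|u|^2\le C\Psi(u).\tag{9.1}$$

Split every transition, using the density of the current cell. Each cell has its own i.i.d. sequence of successors for its marked visits.

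In Section 7, take $x_1=Z_0$ and $L=V=n$, so that $x_a=Z_{a-1}$. Let $\mathcal R_a$ contain only the later marked points that lie in the cell of $x_a$. Claims 1 to 3 remain valid with the same proofs. The end of the proof also applies, and needs no averaging over $x_1$, since $\boldsymbol\varepsilon^{[L]}=\boldsymbol\varepsilon$ and $\sum_a\Pi_{x_ax_a}=\operatorname{rank}\Pi$. It is therefore enough to prove

$$\mathbb E\sum_{a\le n}\Delta_a\le C\lambda^2\,\mathbb E\mathcal N_n,\qquad\lambda=\ln n.$$

We use the threshold $\tau=J_a/(C_1\lambda)$.

The set $\mathcal Y_a$ consists of $Z_a$ and the first $J_a-1$ terms of a sequence which, given the past up to time $a$, is i.i.d. with density $\nu_q$. Fix a value $J\ge C_2\lambda$ in place of $J_a$. Choose $C_1$ large, and then $C_2$ large. By (8.2) and Bernstein's inequality, (7.3) fails with probability at most $Cn^{-6}$.

The vectors $\bar\rho e$ are bounded by $C\sqrt\tau$, by (9.1). Under $\nu_q$ they have second moment at most $C$, and mean of norm at most $\Gamma/\tau$. A second use of Bernstein's inequality bounds their average by $C\sqrt{\lambda/J}$, with the same failure probability. Take a union bound over $a$ and $J$. Outside an event of probability $Cn^{-4}$:

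- (a) every step with $J_a\ge C_2\lambda$ is balanced and has $|b_a|^2\le C\lambda/J_a$.

Let $l_a$ be the number of points among $x_{a+1},\dots,x_n$ that lie in the cell of $x_a$. Along the successive visits to the $j$-th cell visited, the marks form an i.i.d. sequence, and so do the errors. We extend these sequences by independent copies if necessary. By (9.1),

$$\sum_{l\ge0}\mathbb P\Big((\Lambda\Psi)(\varepsilon_1)>\frac{\kappa l}{2C_1\lambda}\Big)\le C\lambda .$$

Apply Chernoff's inequality, and take a union bound over $j\le n$ and over the possible total numbers of visits to the cell. For a large constant $C_3\ge2C_2/\kappa$, outside an event of probability $Cn^{-4}$:

- (b) $J_a\ge\kappa l_a/2$ whenever $l_a\ge C_3\lambda$;
- (c) in each cell, at most $C\lambda$ steps satisfy $(\Lambda\Psi)(\varepsilon_a)>\kappa l_a/(2C_1\lambda)$;
- (d) $\max_{a\le n}|\varepsilon_a|^2\le C\lambda$.

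Suppose that (a)–(d) hold, and consider one visited cell. The steps with $l_a<C_3\lambda$ contribute at most $C\lambda^2$ to $\sum\Delta_a$, by (d). The other steps are balanced, and their terms $|b_a|^2$ add up to at most $\sum_{1\le l\le n}C\lambda/l\le C\lambda^2$. By (b) and (c), at most $C\lambda$ of them are truncated, and each of these costs at most $C\lambda$. Hence $\sum_a\Delta_a\le C\lambda^2\mathcal N_n$.

On the exceptional event, use $\sum_a\Delta_a\le\sum_a(2+|\varepsilon_a|^2)$. By the Cauchy–Schwarz inequality, its contribution to the expectation is at most $C/n$. □

## References

Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* **245**, 493–501.

Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117**, 467–493.

Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* **29**, 839–875.

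Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46**, 745–780.

Bertail, P., Durot, C. and Fernández, C. (2024). Harris recurrent Markov chains and nonlinear monotone cointegrated models. arXiv:2407.05294.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138**, 33–73.

Block, A., Rakhlin, A. and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.

Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Ann. Probab.* **8**, 115–130.

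Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2017). Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* **273**, 3327–3405.

Grama, I. G. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.* **34**, 1701–1732.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958–975.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

Neumann, M. H. and Kreiss, J.-P. (1998). Regression-type inference in nonparametric autoregression. *Ann. Statist.* **26**, 1570–1613.

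Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* **77**, 161–164.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* **68**, 45–54.

Soloff, J. A., Guntuboyina, A. and Pitman, J. (2019). Distribution-free properties of isotonic regression. *Electron. J. Stat.* **13**, 3243–3253.

Villani, C. (2009). *Optimal Transport: Old and New.* Springer, Berlin.

Ziemann, I., Sandberg, H. and Matni, N. (2022). Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311.

Ziemann, I. and Tu, S. (2022). Learning with little mixing. arXiv:2206.08269.
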